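\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Om}{\Omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1.}}

\begin{document}
\title{Lower bounds on the test functions in junction conditions for control problems on multi-domains without convexity on the interfaces}
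\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider finite horizon control problems on a partition of $\R^d$ by finitely many parallel or perpendicular hyperplanes, with bounded, Lipschitz and fully controllable data in each cell. Ghilli, Rao and Zidani characterize the value function by junction conditions when the set of velocities and costs is convex on the interfaces too. We drop this convexity, and call junction condition any list of forbidden upper test functions and forbidden first order lower jets. Where two hyperplanes cross, we give an example in which no condition with one linear piece per cell characterizes the value function, although convexity fails at a single point. Two pieces per cell give uniqueness among Lipschitz functions if at most two hyperplanes meet at any point. Where three hyperplanes cross, we construct a problem with constant data in each octant for which no bounded number of pieces is sufficient, and neither are semialgebraic jets of bounded complexity.
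\end{abstract}

\section*{Introduction}

We are interested in finite horizon optimal control problems in which $\R^d$ is cut into cells by parallel or perpendicular hyperplanes, each cell having its own dynamics and running cost. The value function solves a Hamilton--Jacobi--Bellman (HJB) equation in each cell, and a junction condition on the interfaces is needed to single it out. Our aim is to find how rich the test functions in such a condition have to be.

Tangential equations on a stratified domain were introduced by Bressan and Hong \cite{BH}. The essential dynamics of Barnard and Wolenski \cite{BW} led to a second type of junction condition in \cite{RZ}. Our starting point is the paper of Ghilli, Rao and Zidani \cite{GRZ}, where both conditions are studied for crossing hyperplanes and switching running costs; see also \cite{BC1,JZ} for general stratifications. In \cite{GRZ} the set of velocities and costs is assumed to be convex at every point. On an interface, this hypothesis, called {\bf (HG)}, lets the controller mix the dynamics of all the neighbouring cells, whether or not the mixture can be approximated by switching between them. Under {\bf (HG)}, supersolutions are tested with $C^1$ functions.

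For a single hyperplane, the problem without mixing is well understood. Different rules for mixing give different value functions \cite{BBC,BBC2}. The one without mixing is a flux-limited solution in the sense of Imbert and Monneau \cite{IM1,IM2}; see \cite{O,BBCI}, and \cite{LS} for Kirchhoff conditions. All these junction conditions use continuous test functions which are $C^1$ on each closed cell. The extension of this theory to more general discontinuities is among the open problems of \cite{BC2}. In another direction, solutions of stationary equations with very general discontinuities can be selected by means of an intrinsic distance \cite{CS,BD}, which is itself the value of a variational problem.

\medskip

Here we show that, without {\bf (HG)}, the test functions of the codimension one theory are insufficient at a crossing, whatever junction Hamiltonian is chosen. We work with bounded, Lipschitz and fully controllable data and with Lipschitz solutions. We admit every junction condition which rules out some upper test functions and some first order lower jets (Definition \ref{DEFjc}). Let $\kappa$ be the largest number of hyperplanes through one point. We prove that the least number of linear pieces per cell which the lower jets must be allowed, in order to cover all problems on a given partition, is
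\[
1\ \text{ if }\kappa=1,\qquad 2\ \text{ if }\kappa=2,\qquad \text{not finite if }\kappa\geq3 .
\]
The first case is contained in the works just quoted. To our knowledge the other two are new. The lower bound for $\kappa=2$ comes from a planar example in which {\bf (HG)} can be arranged to fail at the origin only. For $\kappa=3$, one problem with constant data in each octant defeats every class of semialgebraic jets of bounded complexity.

In both examples, a function which is not the value function is shown to share each of its admissible jets with some true value function. The true value functions come from Busemann functions, as in \cite{IsM}. In the second example, optimal paths spiral through six octants with a linear return map, a device familiar from hybrid systems \cite{AMP}. The upper bound for $\kappa=2$ uses the tangential regularization and the induction on strata of \cite{BBC,BC1}, together with an interpolation lemma in a quadrant.

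Section \ref{SECset} contains the definitions and the statements. Section \ref{SECval} collects properties of the value function and a criterion for non-uniqueness. The comparison principle is proved in Section \ref{SECcomp}, and the two examples are built in Sections \ref{SECtwo} and \ref{SECthree}. The main results are deduced in Section \ref{SECmain}. Two lemmas on trajectories are proved in Appendix A.

\section{Notation, setting and main results}\label{SECset}

\subsection{Notation}
We write $\|x\|$ for the Euclidean norm, $|x|=\sum_i|x_i|$, and $\dist_\infty$ for the distance in the maximum norm. The canonical basis is $(e_i)$ and $s^\pm=\max(\pm s,0)$. \emph{Homogeneous} means positively homogeneous of degree one. The horizon $T>0$ is fixed.

\subsection{Assumptions}
Up to a rotation, the partitions of \cite{GRZ} are the following.
\begin{description}
\item[(H1)] $\Gamma\subset\R^d$ is a finite, nonempty union of hyperplanes of the form $\{x_i=c\}$.
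\end{description}
A \emph{stratum} is a nonempty set obtained by prescribing, for each hyperplane, that the point lies on it or on a given side of it. The open strata are the \emph{cells}. We denote by $T_M$ the tangent space of a stratum $M$, by $M_x$ the tangent cone of $\overline M$ at $x\in\overline M$, and by $D_M$ the gradient along $M$. The largest number of hyperplanes through one point is $\kappa$.

Let $\M$ be a family of strata containing all the cells, and let $\M(x)=\{M\in\M: x\in\overline M\}$. For each $M\in\M$ we assume:
\begin{description}
\item[(HD)] $A_M$ is a compact metric space, and $f_M:\R^d\times A_M\to T_M$, $\ell_M:\R^d\times A_M\to\R$ are bounded, continuous, and Lipschitz in $x$ uniformly in the control;
\item[(H2)] there is $r>0$ such that $\{\xi\in T_M:\|\xi\|\leq r\}\subset f_M(x,A_M)$ for all $x$.
\end{description}
At $x$ the controller may use any stratum of $\M(x)$. The velocities and costs available are therefore
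\[
G(x)=\bigcup_{M\in\M(x)}\{(f_M(x,a),\eta):\ a\in A_M,\ \eta\geq\ell_M(x,a)\}.
\]
Hypothesis {\bf (HG)} of \cite{GRZ} amounts to the convexity of $G(x)$ for all $x$. \emph{We do not assume it.} Put $L(x,\xi)=\inf\{\eta:(\xi,\eta)\in G(x)\}$, a lower semicontinuous function with values in $(-\infty,+\infty]$. A \emph{trajectory} is a Lipschitz arc $y$ with $L(y,\dot y)<\infty$ a.e. For a Lipschitz final cost $\vp$, the value function is
\[
v_\vp(t,x)=\inf\Big\{\vp(y(T))+\int_t^TL(y,\dot y)\,ds:\ y\text{ a trajectory},\ y(t)=x\Big\}.
\]
No sign is required of $\ell_M$, since adding a constant $c$ to all running costs adds $c(T-t)$ to $v_\vp$. With $H_M(x,p)=\max_{a\in A_M}\{-p\cdot f_M(x,a)-\ell_M(x,a)\}$, the equations in the cells are
\begin{equation}\label{HJB}
-\partial_tu+H_\Om(x,Du)=0\quad\text{in }(0,T)\times\Om,\quad\text{for every cell }\Om .
\end{equation}

\subsection{Jets and junction conditions}

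\begin{dfntn}[Jets]
A \emph{jet} is a continuous homogeneous function $\psi:\R\times\R^d\to\R$. It is a \emph{lower jet} of $u$ at $P=(t,x)$ if
\[
u(P+\zeta)\geq u(P)+\psi(\zeta)-o(\|\zeta\|)\quad\text{as }\zeta\to0 .
\]
We write $\psi\in\PL_N(x)$ if, for every cell $\Om\in\M(x)$, there are $N$ linear forms such that $\psi$ agrees with one of them at each point of $\R\times\Om_x$. We write $\psi\in\SA_N$ if the graph of $\psi$ is defined by a Boolean combination of at most $N$ polynomial inequalities of degree at most $N$.
\end{dfntn}

The lower jets in $\PL_1(x)$ are the first order parts of the continuous test functions which are $C^1$ on each closed cell and touch $u$ from below. Moreover
\begin{equation}\label{PinS}
\PL_N(x)\subset\SA_{N'}\quad\text{for some }N'=N'(N,d).
\end{equation}
Indeed, fix the signs (in $\{-,0,+\}$) of the space coordinates and of all the differences of the linear forms involved. This defines a convex set, on which $\psi$ is a single one of these forms by continuity.

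\begin{dfntn}[Junction condition]\label{DEFjc}
Let $\C(x)$, $x\in\Gamma$, be sets of jets. A \emph{junction condition of class $\C$} assigns to every $P=(t,x)\in(0,T)\times\Gamma$ and $c\in\R$
\begin{itemize}
\item a set $\J^+(P,c)$ of functions $\phi:(0,T)\times\R^d\to(-\infty,+\infty]$ which are finite at $P$,
\item a set $\J^-(P,c)\subset\C(x)$.
\end{itemize}
A \emph{solution} is a Lipschitz function $u$ on $[0,T]\times\R^d$ which solves \eqref{HJB} in the viscosity sense and has the following two properties at every $P\in(0,T)\times\Gamma$: there is no $\phi\in\J^+(P,u(P))$ such that $u-\phi$ has a local maximum at $P$, and no element of $\J^-(P,u(P))$ is a lower jet of $u$ at $P$.

The condition is \emph{exact} if, for every Lipschitz $\vp$, the function $v_\vp$ is a solution and is the only one with $u(T,\cdot)=\vp$.
\end{dfntn}

\begin{rmrk}
The forbidden sets $\J^\pm$ may depend on the dynamics and running costs in any way, but not on $\vp$. Upper tests along a stratum, or along its closure, are obtained by setting $\phi=+\infty$ elsewhere. Hence the two conditions of \cite{GRZ}, Ishii's conditions, and the flux-limited and Kirchhoff conditions are all of class $\PL_1$. The definition does not cover conditions on the whole contingent derivative of $u$, conditions which involve several lower jets at once, or the metric notions of \cite{CS,BD}.
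\end{rmrk}

For $\psi=\psi(\tau,\xi)\in\PL_N(x)$ we set
\[
E(x,\psi)=\max_{M\in\M(x)}\ \esssup_{\R\times M_x}\big\{-\partial_\tau\psi+H_M(x,D_M\psi)\big\},
\]
which is a maximum of finitely many numbers. The following junction condition is of class $\PL_N$:
\begin{equation}\tag{$J_N$}\label{JN}
\begin{cases}
-\partial_tu+H_M(x,D_Mu)\leq0\ \text{ in the viscosity sense on }(0,T)\times M,\ \text{for }M\in\M,\ M\subset\Gamma,\\
E(x,\psi)\geq0\ \text{ for every lower jet }\psi\in\PL_N(x)\text{ of }u\text{ at }(t,x)\in(0,T)\times\Gamma .
\end{cases}
\end{equation}

\subsection{Main results}

\begin{thrm}\label{THMtwo}
There is a problem in $\R^2$ with $\Gamma=\{x_1x_2=0\}$, satisfying {\bf (HD)} and {\bf (H2)}, with $G$ constant and convex in each open quadrant, for which no junction condition of class $\PL_1$ is exact.

The same is true if $G(x)$ is replaced by its convex hull for every $x\neq0$, and $G(0)$ by the union of these hulls. In that case {\bf (HG)} fails only at the origin.
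\end{thrm}

\begin{thrm}\label{THMpos}
Assume {\bf (H1)}, {\bf (HD)}, {\bf (H2)} and $\kappa\leq2$. Then $(J_\kappa)$ is exact.
\end{thrm}

\begin{thrm}\label{THMthree}
There is a problem in $\R^3$ with $\Gamma=\{x_1x_2x_3=0\}$, satisfying {\bf (HD)} and {\bf (H2)}, with $G$ constant and convex in each open octant, such that for every $N$ no junction condition of class $\SA_N$ or $\PL_N$ is exact.

If the problem is allowed to depend on $N$, each of its eight Hamiltonians can be taken to be a maximum of finitely many affine functions.
\end{thrm}

\begin{crllr}\label{COR}
Let $\Gamma$ satisfy {\bf (H1)}. Let $N(\Gamma)$ be the infimum of the integers $N\geq1$ such that every problem on $\Gamma$ satisfying {\bf (HD)} and {\bf (H2)} has an exact junction condition of class $\PL_N$. Then $N(\Gamma)=\kappa$ if $\kappa\leq2$, and $N(\Gamma)=+\infty$ if $\kappa\geq3$.
\end{crllr}

\section{Properties of the value function}\label{SECval}

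From now on {\bf (H1)}, {\bf (HD)} and {\bf (H2)} are in force.

\subsection{Dynamic programming and sub-optimality}

Let $O\subset\R\times\R^d$ be open and $\delta\geq0$. A locally Lipschitz function $u$ is a \emph{$\delta$-subsolution} in $O$ if, for every $M\in\M$,
\[
-\partial_tu+H_M(x,D_Mu)\leq-\delta\quad\text{a.e. in }O\cap(\R\times M),
\]
for the Lebesgue measure of $\R\times M$. It is a \emph{strict subsolution} if this holds for some $\delta>0$. The minimum of two $\delta$-subsolutions is again one. The next lemma is proved in Appendix A.

\begin{lmm}\label{LEMsub}
Let $u$ be a $\delta$-subsolution in $O$, and let $y$ be a trajectory on $[t_1,t_2]$ with graph in $O$. Then
\[
u(t_2,y(t_2))-u(t_1,y(t_1))+\int_{t_1}^{t_2}L(y,\dot y)\,ds\geq\delta(t_2-t_1).
\]
\end{lmm}

\begin{prpstn}\label{PROval}
For every Lipschitz $\vp$ and every $N$, the function $v_\vp$ is a solution of \eqref{JN}.
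\end{prpstn}

\begin{proof}
Write $v=v_\vp$. Let $y$ be a trajectory from $(t,x)$. Starting from $(t',x')$, go straight to $x$ at speed $r$, then follow $y$ with a shift in time, then rest at $y(T)$, and stop at time $T$. The two costs differ by at most $C(|t-t'|+\|x-x'\|)$. Hence $v$ is Lipschitz. Concatenation of trajectories gives the dynamic programming principle
\begin{equation}\label{DPP}
v(t,x)=\inf\Big\{v(t+h,y(t+h))+\int_t^{t+h}L(y,\dot y)\,ds:\ y(t)=x\Big\}.
\end{equation}
If $x\in M\in\M$ and $a\in A_M$, the solution of $\dot y=f_M(y,a)$ issued from $x$ stays in $M$ for a short time. Using it in \eqref{DPP} gives the viscosity subsolution inequality on $(0,T)\times M$.

Let $\psi\in\PL_N(x)$ be a lower jet of $v$ at $P=(t,x)\in(0,T)\times\R^d$, and suppose that $E(x,\psi)=-2\delta<0$. Then $\psi(\cdot-P)$ is a $\delta$-subsolution near $P$. Velocities are bounded, so \eqref{DPP} and Lemma \ref{LEMsub} give $v(P)\geq v(P)+\delta h-o(h)$, which is absurd. This proves the second line of \eqref{JN} and, for $x\notin\Gamma$, the supersolution inequality in \eqref{HJB}.
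\end{proof}

\subsection{Homogeneous problems}

Both examples are of the following type. The set $\Gamma$ is the union of the $d$ coordinate hyperplanes and $\M$ consists of the orthants. To each orthant $\Om$ we attach a nonempty compact convex set $K_\Om\subset\R^d$, and we put
\[
A_\Om=\{a\in\R^d:|a|\leq1\},\qquad f_\Om(x,a)=a,\qquad \ell_\Om(x,a)=h_\Om(a):=\max_{p\in K_\Om}(-p\cdot a).
\]
Then {\bf (HD)} and {\bf (H2)} hold, $G$ is constant and convex in $\Om$, and the minimax theorem gives
\[
H_\Om(p)=\dist_\infty(p,K_\Om).
\]
Let $h(x,\xi)=\min_{\Om\in\M(x)}h_\Om(\xi)$. For $\e\geq0$, the action of a Lipschitz path $\gamma$ is
\[
\A_\e(\gamma)=\int\big(h(\gamma,\dot\gamma)+\e|\dot\gamma|\big)\,ds .
\]
It does not depend on the parametrization. Lengths are measured in the norm $|\cdot|$. Suppose that $B$ is Lipschitz in an open set, with $H_\Om(DB)\leq\e$ a.e. in each orthant. Applying Lemma \ref{LEMsub} to $B(x)+\e t$ and to paths of unit speed, we get
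\begin{equation}\label{dom}
B(x)-B(x')\leq\A_\e(\gamma)\quad\text{for every path $\gamma$ from $x$ to $x'$ in that open set.}
\end{equation}
The difference between the two sides is the \emph{defect} of $\gamma$.

\begin{lmm}\label{LEMcal}
Let $B$ be Lipschitz and satisfy \eqref{dom} in $\R^d$. Suppose that from every point there are paths of length at least $T$ with arbitrarily small defect. Then $v_B(t,x)=B(x)-\e(T-t)$.
\end{lmm}

\begin{proof}
A trajectory on $[t,T]$ has length at most $T-t$, so \eqref{dom} gives the inequality $\geq$. The defect is additive and nonnegative. Hence the initial arcs of length $T-t$ of the given paths have arbitrarily small defect. Following them at unit speed gives the inequality $\leq$.
\end{proof}

\begin{prpstn}\label{PROcrit}
Consider a homogeneous problem and a class $\C$ of jets. Let $\e>0$, let $w,W$ be homogeneous Lipschitz functions, and let $\B$ be a nonempty family of such functions. Put $U(t,x)=W(x)-\e(T-t)$ and assume the following.
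\begin{enumerate}[(i)]
\item $Dw\in K_\Om$ a.e. in each orthant $\Om$, and $w\leq W$.
\item Every $B\in\B$ satisfies $B\leq W$ and $v_B(t,x)=B(x)-\e(T-t)$.
\item $U$ solves \eqref{HJB}, and near each point of $\Gamma\setminus\{0\}$ the function $W$ coincides with some $B\in\B$.
\item If $\psi\in\C(0)$ and $\psi(\tau,x)\leq\e\tau+W(x)$ everywhere, then there is $B\in\B$ such that $\psi(\tau,x)\leq\e\tau+B(x)$ everywhere.
\end{enumerate}
Then $U\neq v_W$, and $U$ solves every junction condition of class $\C$ which is solved by all the $v_B$, $B\in\B$. In particular no junction condition of class $\C$ is exact.
\end{prpstn}

\begin{proof}
By (i), and \eqref{dom} for $w$ and $\A_0$, we have $v_W(t,0)\geq w(0)=0>U(t,0)$ for $t<T$. By (iii), the junction condition has to be checked for $U$ only at the points $P=(t,0)$. By (ii), each $v_B$ lies below $U$ and equals $U$ at $P$. So if $U-\phi$ has a local maximum at $P$, then so has $v_B-\phi$, and $\phi$ is not forbidden. If $\psi\in\C(0)$ is a lower jet of $U$ at $P$, then $\psi\leq\e\tau+W$ by homogeneity. By (iv), $\psi$ is a lower jet of some $v_B$ at $P$, so it is not forbidden either.
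\end{proof}

\section{Comparison when at most two hyperplanes meet}\label{SECcomp}

The bound on the number of pieces comes from the following lemma.

\begin{lmm}\label{LEMquad}
Let $K\subset\R^2$ be nonempty, compact and convex, and let $\sigma(\xi)=\max_{p\in K}p\cdot\xi$. Let $\omega$ be homogeneous on $Q=[0,\infty)^2$, with $\omega(y)-\omega(y')\leq\sigma(y-y')$ for $y,y'\in Q$. Then there are $p^1,p^2\in K$ such that $\max(p^1\cdot y,p^2\cdot y)$ or $\min(p^1\cdot y,p^2\cdot y)$ coincides with $\omega$ on $\partial Q$.
\end{lmm}

\begin{proof}
Let $m=(\omega(e_1),\omega(e_2))$. Taking $y$ on one side of $Q$ and $y'$ on the other, we find
\begin{equation}\label{mixed}
m\cdot\xi\leq\sigma(\xi)\quad\text{whenever }\xi_1\xi_2\leq0 .
\end{equation}
If $m\in K$, take $p^1=p^2=m$. Otherwise $m\cdot\xi>\sigma(\xi)$ for some $\xi$, and $\xi_1\xi_2>0$ by \eqref{mixed}. Applied to $\pm e_i$, \eqref{mixed} also shows that some $p^i\in K$ has $i$-th coordinate $m_i$. We have $p^i\cdot\xi<m\cdot\xi$. If $\xi_1,\xi_2>0$, it follows that $p^1_2<m_2$ and $p^2_1<m_1$, and the maximum has the required values. If $\xi_1,\xi_2<0$, both inequalities are reversed and we take the minimum.
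\end{proof}

\begin{prpstn}\label{PROcomp}
Assume $\kappa\leq2$, and let $v$ be a solution of $(J_\kappa)$. If $u$ is a strict subsolution near $P\in(0,T)\times\R^d$, then $u-v$ does not have a local maximum at $P$.
\end{prpstn}

\begin{proof}
Let $P=(t_0,x_0)$. We argue by induction on the number $j\leq\kappa$ of hyperplanes through $x_0$, and suppose that $P$ is a local maximum. Use coordinates $x=(z,y)\in\R^{d-j}\times\R^j$ in which these hyperplanes are $\{y_i=0\}$, and put $\Sigma=\{(t,z,y):y=0\}$. Near $P$ the strata are invariant under translations in $z$, and the points outside $\Sigma$ lie on fewer than $j$ hyperplanes.

\step{1 - Tangential regularization}
Subtracting $\|\cdot-P\|^2$ makes the maximum strict. It leaves $u$ a strict subsolution near $P$, because the $H_M$ are Lipschitz in $p$. Next we convolve $u$ in $(t,z)$ with a smooth probability kernel of small support. The $H_M$ are convex in $p$ and satisfy
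\[
|H_M(x,p)-H_M(x',p)|\leq C(1+\|p\|)\|x-x'\|,
\]
so the result is still a strict subsolution. Its difference with $v$ has a local maximum close to $P$, and this point lies on $\Sigma$ by the induction hypothesis. We call it $P=(t_0,z_0,0)$ again, subtract a second quadratic term, and add a constant.

We may thus assume the following, for some $\delta>0$ and on a neighbourhood of a closed ball $O$ centred at $P$: the function $u$ is a $\delta$-subsolution, $\nabla_{(t,z)}u$ exists and is continuous, and $u\leq v$ with equality only at $P$. If $j=0$, this contradicts \eqref{HJB}. Let now $j\geq1$.

\step{2 - A jet with $j$ pieces}
Put $(\theta,q)=\nabla_{(t,z)}u(P)$. For $M\in\M(x_0)$, write $M_{x_0}=\R^{d-j}\times Q_M$, where $Q_M$ is a quadrant, a half-line or $\{0\}$. The set
\[
K_M=\{p\in\operatorname{span}Q_M:\ -\theta+H_M(x_0,(q,p))\leq-\delta/2\}
\]
is convex, and it is compact by {\bf (H2)}. After shrinking $O$, the $y$-component of $D_Mu$ belongs to $K_M$ a.e. in $O\cap(\R\times M)$. In particular $K_M\neq\emptyset$. By Fubini's theorem and continuity,
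\[
u(t_0,z_0,y)-u(t_0,z_0,y')\leq\max_{p\in K_M}p\cdot(y-y')\quad\text{for all small }y,y'\in Q_M .
\]
The homogeneous Lipschitz function
\[
\omega(y)=\limsup_{\rho\downarrow0}\frac{u(t_0,z_0,\rho y)-u(P)}{\rho}
\]
satisfies the same inequalities on all of $Q_M$. If $Q_M$ is a half-line, they say that the gradient of $\omega$ along $Q_M$ belongs to $K_M$.

Let $\chi=\omega$ on the coordinate half-lines. If $j=2$, extend $\chi$ to each quadrant by Lemma \ref{LEMquad}, after reflecting the coordinates. Then $\chi$ is continuous, it has at most $j$ linear pieces per cell, and its gradient along $Q_M$ belongs to $K_M$ a.e. Therefore
\[
\Phi(t,z,y)=u(t,z,0)+\chi(y)
\]
is a strict subsolution on $O$, once $O$ is shrunk again. Its first order part at $P$ is the jet $\psi(\tau,z,y)=\theta\tau+q\cdot z+\chi(y)$. This jet belongs to $\PL_j(x_0)$ and satisfies $E(x_0,\psi)\leq-\delta/2$.

\step{3 - The jet touches $v$ from below}
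Let $\mu=\min_{\partial O}(v-u)>0$ and $\Theta=\min(\Phi,u+\mu)$. This is a strict subsolution, and $\Theta\leq v$ on $\partial O$ and on $O\cap\Sigma$. By the induction hypothesis, $\Theta-v$ has no interior local maximum outside $\Sigma$. Hence $\Theta\leq v$ on $O$. Near $P$ we have $\Theta=\Phi$, and $\Phi(P)=v(P)$. Thus $\psi$ is a lower jet of $v$ at $P$, which contradicts $(J_\kappa)$.
\end{proof}

\section{An example with two crossing hyperplanes}\label{SECtwo}

We index the quadrants of $\R^2$ by the signs of $(x_1,x_2)$. Take the three sides and one vertex of a triangle:
\[
K_{++}=[-4e_1,-4e_2],\qquad K_{-+}=[-4e_1,0],\qquad K_{+-}=[0,-4e_2],\qquad K_{--}=\{0\}.
\]
The running costs are
\[
h_{++}(a)=4\max(a_1,a_2),\qquad h_{-+}(a)=4a_1^+,\qquad h_{+-}(a)=4a_2^+,\qquad h_{--}(a)=0 .
\]
Define $w(x)=-4\min(x_1^+,x_2^+)$, $W(x)=w(x)+|x|$, and
\[
B_1(x)=\begin{cases}
-x_1-x_2&\text{if }0\leq x_2\leq x_1,\\
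-x_1-5x_2&\text{if }-x_1/2\leq x_2\leq0,\\
W(x)&\text{otherwise},
\end{cases}
\qquad B_2(x_1,x_2)=B_1(x_2,x_1).
\]
These functions are continuous. The problem is invariant under the exchange of $x_1$ and $x_2$.

\begin{prpstn}\label{PROtwo}
The hypotheses of Proposition \ref{PROcrit} hold with $\e=1$, $\B=\{B_1,B_2\}$ and $\C=\PL_1$.
\end{prpstn}

\begin{proof}
Property (i) is immediate.

(ii) In the two sectors of the definition, $W-B_1$ equals $2x_1-2x_2$ and $2x_1+4x_2$. So $B_1\leq W$. The gradients of $B_1$ are
\[
(-1,-1),\ (-3,1)\ \text{in }\Om_{++};\quad(-1,-5),\ (1,-1)\ \text{in }\Om_{+-};\quad(-1,1)\ \text{in }\Om_{-+};\quad(-1,-1)\ \text{in }\Om_{--}.
\]
Each is at distance $1$ from the corresponding $K_\Om$ in the maximum norm, so \eqref{dom} holds. The following motions have zero defect:
\begin{itemize}
\item in $\overline\Om_{++}$, in the direction $(-1,-1)$;
\item in $\overline\Om_{+-}$, in the direction $e_2$ if $x_2\geq-x_1/2$, and in the direction $-e_1$ otherwise;
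\item in $\overline\Om_{-+}$, in the direction $-e_2$;
\item in $\overline\Om_{--}$, straight to the origin;
\item along the half-axis $[0,\infty)e_1$, in the direction $e_1$.
\end{itemize}
They lead from every point to this half-axis, and along it to infinity. Lemma \ref{LEMcal} applies to $B_1$, and by symmetry to $B_2$.

(iii) Near each point outside the half-line $\{x_1=x_2\geq0\}$, $W$ coincides with $B_1$ or $B_2$. At such points of the open quadrants, $U$ solves \eqref{HJB} by (ii) and Proposition \ref{PROval}. At a point with $x_1=x_2>0$, the superdifferential of $W$ is empty. Its subdifferential is the segment from $(1,-3)$ to $(-3,1)$, on which $H_{++}=1$. Hence $U$ solves \eqref{HJB} there too.

(iv) Let $\psi\in\PL_1(0)$ satisfy $\psi\leq\tau+W$. Then $\psi(\tau,x)=\tau+\chi(x)$, where $\chi\leq W$ is linear on each closed quadrant. In particular
\[
\chi(e_1)+\chi(e_2)=\chi(e_1+e_2)\leq W(e_1+e_2)=-2 .
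\]
By symmetry we may assume $\chi(e_1)\leq-1=B_1(e_1)$. Then $\chi\leq B_1$ on the three rays through $(1,1)$, $(1,0)$ and $(2,-1)$. Both functions are linear on the two sectors between these rays, and $B_1=W$ elsewhere. Hence $\chi\leq B_1$.
\end{proof}

\section{An example with three crossing hyperplanes}\label{SECthree}

We shall build a function $w$ whose restriction to a coordinate face is concave and has infinitely many corners. The function $W$ will be close to $w$. For a large number of these corners, there will be a true solution which differs from $W$ only near that corner. A jet of bounded complexity lying below $W$ cannot come close to $W$ at all of them.

\subsection{The control problem}

Put $r_0=e_1$, $r_1=e_2$, $r_2=e_3$ and $r_{i+3}=-r_i$. The eight closed octants are the cones
\[
O_j=\operatorname{cone}(r_j,r_{j+1},r_{j+2})\ \ (0\leq j\leq5),\qquad O_{\rm ev}=\operatorname{cone}(r_0,r_2,r_4),\qquad O_{\rm od}=\operatorname{cone}(r_1,r_3,r_5).
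\]
Let $s_n=2^{-n}$ and $S=\{0\}\cup\{s_n:n\geq0\}$. For $s\in S$ set
\[
c_0(s)=c_2(s)=c_4(s)=s^2,\qquad c_1(s)=c_3(s)=c_5(s)=-2s,
\]
\[
c_6(s)=4s^2,\qquad c_7(s)=-2\min(2s,1).
\]
For $0\leq j\leq5$, define $p^j_s\in\R^3$ by $p^j_s\cdot r_i=c_i(s)$ for $i=j,j+1,j+2$. For $n\geq0$ put
\[
q^0_n=\tfrac12\big(p^0_{s_n}+p^0_{s_{n+1}}\big)+\tfrac1{16}s_n^2\,r_0,\qquad
q^1_n=\tfrac12\big(p^1_{s_n}+p^1_{s_{n+1}}\big)+\tfrac1{16}s_n^2\,r_3 .
\]
Let $K_j$ be the closed convex hull of the $p^j_s$, $s\in S$, together with the $q^j_n$, $n\geq0$, when $j=0,1$. Let $K_{\rm ev}=\{0\}$ and $K_{\rm od}=\{-2(r_1+r_3+r_5)\}$. These eight sets define our homogeneous problem. Finally, set
\[
w(x)=\min_{s\in S}p^j_s\cdot x\ \text{ on }O_j,\qquad w(x)=0\ \text{ on }O_{\rm ev},\qquad w(x)=-2|x|\ \text{ on }O_{\rm od}.
\]

\begin{lmm}\label{LEMw}
The function $w$ is well defined, homogeneous and Lipschitz, and $Dw\in K_\Om$ a.e. in each octant $\Om$.
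\end{lmm}

\begin{proof}
It suffices to check that the formulas agree on the twelve faces. This is clear on $O_j\cap O_{j+1}$ for $j\leq4$. On $O_5\cap O_0=\operatorname{cone}(r_0,r_1)$, the form $p^5_s$ coincides with $p^0_{2s}$ for $s\leq1/2$, and $p^5_1$ is not smaller than $p^0_1$. So the two minima agree. On $\operatorname{cone}(r_j,r_{j+2})$ the minimum is $0$ if $j$ is even, attained at $s=0$, and it is $-2|x|$ if $j$ is odd, attained at $s=1$.
\end{proof}

The next lemma, proved in Appendix A, shows that $w$ is the cost of reaching the origin. The paths turn through $O_0,\dots,O_5$, and the minimizing index $s$ doubles at each turn.

\begin{lmm}\label{LEMspiral}
There is $\Lambda>0$ such that every $x\in\R^3$ is joined to the origin by a path $\gamma$ of length at most $\Lambda|x|$ with $\A_0(\gamma)\leq w(x)$.
\end{lmm}

We now look at the wedge $Z=O_0\cup O_1=\{x_2\geq0,\ x_3\geq0\}$. On $Z$ put $\alpha=x_3+x_1^+$ and $\beta=x_2+x_1^-$, so that $|x|=\alpha+\beta$. For $j=0,1$ and $x\in O_j$,
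\[
p^j_s\cdot x=\lambda_s(x):=s^2\alpha-2s\beta,\qquad
q^j_n\cdot x=w_n(x):=\tfrac12\big(\lambda_{s_n}(x)+\lambda_{s_{n+1}}(x)\big)+\tfrac1{16}s_n^2|x_1| .
\]
Completing the square gives
\begin{equation}\label{wZ}
w=\alpha\,\dist(\beta/\alpha,S)^2-\beta^2/\alpha\quad\text{on }Z\cap\{\alpha>0\}.
\end{equation}
Let $\theta_n$ be the positive multiple of $(0,\frac34s_n,1)$ with $|\theta_n|=1$. It is an interior point of $Z$.

\begin{lmm}\label{LEMray}
We have $w_n\geq w$ on $Z$, with equality exactly on the ray $[0,\infty)\theta_n$. Moreover $h(R\theta_n,\theta_n)=-w(\theta_n)$ for all $R>0$.
\end{lmm}

\begin{proof}
The inequality is clear. Equality requires $x_1=0$ and $\lambda_{s_n}=\lambda_{s_{n+1}}$, that is $\beta=\frac34s_n\alpha$. Conversely, $s_n$ and $s_{n+1}$ are the points of $S$ closest to $\frac34s_n$, so both are minimizing on the ray. For $j=0,1$ and every $m$, the number $q^j_m\cdot\theta_n$ is an average of two values $\lambda_s(\theta_n)$. Hence $\min_{p\in K_j}p\cdot\theta_n=w(\theta_n)$, which is the last assertion.
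\end{proof}

\subsection{Jets of bounded complexity}

We use the following consequence of the bounds of Ole\u{\i}nik--Petrovski\u{\i}, Thom and Milnor; see \cite[Chapter 7]{BPR}. \emph{For all $k,m$ there is an integer $\nu(k,m)\geq1$ such that every subset of $\R^k$ defined by a Boolean combination of at most $m$ polynomial inequalities of degree at most $m$ has at most $\nu(k,m)$ connected components.}

\begin{prpstn}\label{PROthree}
For every $N$ there are $\e$, $W$ and a finite family $\B$ which, together with $w$, satisfy the hypotheses of Proposition \ref{PROcrit} for $\C=\SA_N$.
\end{prpstn}

\begin{proof}
Let $\nu=\nu(5,N+7)$.

\step{1 - Choice of the constants}
On $Z\cap\{\alpha>0\}$ define $\pi=-\frac{17}{18}\beta^2/\alpha$. At $\theta_n$, formula \eqref{wZ} gives $w=-\frac89\beta^2/\alpha>\pi$. For $\eta>0$ consider the cones
\[
D_n=\{x\in Z:\ w_n(x)-w(x)<\eta|x|\}.
\]
By Lemma \ref{LEMray} and compactness, $\overline D_n\cap\{|x|=1\}$ shrinks to $\theta_n$ as $\eta\downarrow0$. We fix $\eta$ so small that, for $0\leq n\leq\nu$ and $x\in\overline D_n\setminus\{0\}$,
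\begin{equation}\label{Dn}
x\in\operatorname{int}Z,\qquad s_{n+1}<\beta/\alpha<s_n,\qquad w(x)>\pi(x)+\eta|x| .
\end{equation}
These cones are then open in $\R^3$, and the closures of any two meet only at the origin. Next we fix $\e>0$ such that
\begin{equation}\label{eps}
(\Lambda+1)\e\leq\eta,\qquad36\Lambda\e\leq s_{\nu+1}^2 .
\end{equation}

\step{2 - The functions $W$ and $B_n$}
Let $d_\e(x,x')$ be the infimum of $\A_\e$ over the paths from $x$ to $x'$. It satisfies the triangle inequality and is homogeneous in the pair $(x,x')$. By Lemma \ref{LEMw} and \eqref{dom},
\begin{equation}\label{deps}
w(x)-w(x')+\e|x-x'|\leq d_\e(x,x')\leq C|x-x'| .
\end{equation}
We define
\[
W(x)=d_\e(x,0),\qquad B_n(x)=\inf_{R\geq0}\big\{d_\e(x,R\theta_n)+w(R\theta_n)-\e R\big\},\qquad\B=\{B_0,\dots,B_\nu\}.
\]
From \eqref{deps}, the choice $R=0$ and Lemma \ref{LEMspiral}, we obtain
\begin{equation}\label{bounds}
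w\leq W\leq w+\Lambda\e|x|,\qquad w-\e|x|\leq B_n\leq W .
\end{equation}
All these functions are homogeneous. By the triangle inequality they are Lipschitz and satisfy \eqref{dom}.

Given $x$ and $\delta>0$, take a path $\gamma$ from $x$ to some $R\theta_n$ with
\[
\A_\e(\gamma)+w(R\theta_n)-\e R\leq B_n(x)+\delta .
\]
By Lemma \ref{LEMray}, the left side does not change if we prolong $\gamma$ along the ray and increase $R$ accordingly. So we may assume that $\gamma$ has length at least $T$. Since $B_n(R\theta_n)\leq w(R\theta_n)-\e R$, the defect of $\gamma$ for $B_n$ is at most $\delta$. Lemma \ref{LEMcal} applies, and (i) and (ii) are proved.

\step{3 - $B_n=W$ outside $D_n$}
Let $x\notin D_n$, and let $\gamma$ be a path from $x$ to $R\theta_n$ with $R>0$. It ends in the open set $D_n$. Let $x'$ be its last point outside $D_n$. Then $x'\in\partial D_n$, so $w_n(x')=w(x')+\eta|x'|$; this is also true if $x'=0$.

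The gradients of $w_n$ are $q^0_n\in K_0$ and $q^1_n\in K_1$. Hence $w_n$ satisfies \eqref{dom} for $\A_0$ in $D_n$. By continuity at $x'$, the action $\A_\e$ of the part of $\gamma$ after $x'$ is at least
\[
w_n(x')-w(R\theta_n)+\e(R-|x'|).
\]
Using \eqref{eps} and \eqref{bounds}, we conclude that
\begin{align*}
\A_\e(\gamma)+w(R\theta_n)-\e R&\geq d_\e(x,x')+w(x')+(\eta-\e)|x'|\\
&\geq d_\e(x,x')+W(x')\geq W(x).
\end{align*}
Thus $B_n(x)=W(x)$. In particular $W$ coincides with $B_0$ or $B_1$ near every $x\neq0$. Together with (ii) and Proposition \ref{PROval}, this gives (iii).

\step{4 - Counting components}
Let $\psi\in\SA_N$ satisfy $\psi\leq\e\tau+W$, and consider
\[
X=\{(\tau,x)\in\R\times Z:\ \alpha>0,\ \psi(\tau,x)-\e\tau>\pi(x)\}.
\]
This set is homeomorphic to the part of the graph $\{\zeta=\psi(\tau,x)\}\subset\R^5$ lying over it. To describe that part we need seven more inequalities, of degree at most two. They are $x_i\geq0$ for $i=1,2,3$ and, for each sign of $x_1$, the inequalities $\alpha>0$ and $18\alpha(\zeta-\e\tau)+17\beta^2>0$. Hence $X$ has at most $\nu$ components.

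Suppose that $x\in Z$, $\alpha>0$ and $\beta=s_n\alpha$ with $0\leq n\leq\nu+1$. Then $|x|\leq2\alpha$, and \eqref{wZ}, \eqref{bounds} and \eqref{eps} give
\[
W(x)\leq\pi(x)-\tfrac1{18}s_n^2\alpha+\Lambda\e|x|\leq\pi(x).
\]
So the continuous function $\beta/\alpha$ takes none of the values $s_0,\dots,s_{\nu+1}$ on $X$.

Assume now that (iv) fails for $\psi$. For each $n=0,\dots,\nu$ there is then a point $(\tau,x)$ with
\[
B_n(x)<\psi(\tau,x)-\e\tau\leq W(x).
\]
By Step 3, $x\in D_n$. By \eqref{bounds} and \eqref{Dn}, $B_n(x)>\pi(x)$. Hence $(\tau,x)\in X$, and $s_{n+1}<\beta/\alpha<s_n$ at this point. These $\nu+1$ points lie in different components of $X$, a contradiction.
\end{proof}

\section{Proofs of the main results}\label{SECmain}

\begin{proof}[Proof of Theorem \ref{THMtwo}]
The first assertion follows from Propositions \ref{PROcrit} and \ref{PROtwo}. For the second, it is enough to see that the modification of $G$ changes no value function.

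Consider an open half-axis. The two adjacent sets $K_\Om$ have a common point $p$ orthogonal to it. This point is $-4e_2$ for the positive $x_1$-axis, $-4e_1$ for the positive $x_2$-axis, and $0$ for the other two. Both running costs are at least $-p\cdot a$, so in the convex hull every tangent velocity has a nonnegative cost. Before convexification, the tangent velocities with $|a|\leq1$ already had cost $0$. Likewise, the least cost of the velocity $0$ at the origin remains $0$. A Lipschitz arc is tangent to its current stratum at almost every time, so no trajectory and no cost is changed.
\end{proof}

\begin{rmrk}
If $G(0)$ is convexified too, one may mix the control $(-\frac12,-\frac12)$ of $\Om_{++}$ with the control $(\frac12,\frac12)$ of $\Om_{--}$, and rest at the origin at the cost $-1$ per unit time. This is the value $U(t,0)=-(T-t)$ of the false solution. A junction condition of class $\PL_1$ is thus unable to express that this mixture is not available.
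\end{rmrk}

\begin{proof}[Proof of Theorem \ref{THMpos}]
By Proposition \ref{PROval}, $v_\vp$ is a solution. Let $u_1,u_2$ be two solutions with the same final value. Being a Lipschitz viscosity subsolution on each $(0,T)\times M$, $M\in\M$, the function $u_1$ is a $0$-subsolution. Let $C$ bound all the $\|f_M\|$. For $\delta>0$,
\[
u(t,x)=u_1(t,x)-\delta e^{C(T-t)}(1+\|x\|^2)-\delta/t
\]
is a strict subsolution in $(0,T)\times\R^d$. Since $u_1,u_2$ grow at most linearly, $u-u_2$ attains its maximum over $(0,T]\times\R^d$. By Proposition \ref{PROcomp} it does so at $t=T$, where it is negative. Letting $\delta\to0$ gives $u_1\leq u_2$, and equality follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMthree}]
The first assertion follows from Propositions \ref{PROcrit} and \ref{PROthree} and from \eqref{PinS}.

For the second, fix $N$. Choose $\eta$ and $\e$ as in Step 1 of the proof of Proposition \ref{PROthree}, with $2\Lambda$ in place of $\Lambda$. Replace each $K_j$ by a polytope $K_j'$ such that
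\[
K_j\subset K'_j\subset K_j+[-\e,\e]^3,\qquad K'_0\subset\{p:\ p\cdot\theta_n\geq w(\theta_n)\text{ for }0\leq n\leq\nu\}.
\]
This is possible because $K_0$ satisfies these finitely many inequalities. The gradients of $w$ and $w_n$ belong to the new sets, and Lemma \ref{LEMray} still holds for $n\leq\nu$. The action of a path increases by at most $\e$ times its length, so \eqref{bounds} holds with $2\Lambda$. Steps 2--4 use nothing else about the sets $K_j$. Finally, $\dist_\infty(\cdot,K'_j)$ is a maximum of finitely many affine functions.
\end{proof}

\begin{proof}[Proof of Corollary \ref{COR}]
The upper bounds are given by Theorem \ref{THMpos}. For the lower bounds let $\kappa\geq2$ and $k=\min(\kappa,3)$. We may assume that $\Gamma$ contains $\{x_i=0\}$ for $i\leq k$. Write points as $(x,x')\in\R^k\times\R^{d-k}$. In each cell, use the data of the $k$-dimensional example for $x$, and let $x'$ move at speed at most $1$ and at no cost. For final costs independent of $x'$, the value functions are those of the example.

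The proof of Proposition \ref{PROcrit} applies with $\{x=0\}$ in place of the origin, provided that (iv) holds for jets which also depend on $x'$. If $\kappa=2$, no third hyperplane meets $\{x=0\}$. A jet of class $\PL_1$ at such a point is then the sum of a linear form in $(\tau,x')$ and a function of $x$. If it lies below $\tau+W(x)$, it does not depend on $x'$, and Proposition \ref{PROtwo} applies. If $\kappa\geq3$, the proof of Proposition \ref{PROthree} applies with $X\subset\R^{1+d}$ and $\nu=\nu(d+2,N+7)$, and we conclude by \eqref{PinS}.
\end{proof}

\appendix
\section{Appendix: two lemmas on trajectories}

\begin{proof}[Proof of Lemma \ref{LEMsub}]
Let $g(s)=u(s,y(s))$. Almost every $s$ has the following three properties.
\begin{itemize}
\item $g$ and $y$ are differentiable at $s$.
\item $\xi=\dot y(s)$ is tangent to all the hyperplanes through $y(s)$.
\item $\xi=f_M(y(s),a)$ and $L(y(s),\xi)=\ell_M(y(s),a)$ for some $M\in\M(y(s))$ and $a\in A_M$.
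\end{itemize}
Fix such $s$, $M$ and $a$. By {\bf (HD)},
\[
\partial_tu+\xi\cdot D_Mu\geq\delta-\ell_M(y(s),a)-C\|x-y(s)\|
\]
a.e. in $\R\times M$ near $(s,y(s))$. Let $\rho>0$ be small. By the second property, the segments $(t,x)+[0,\rho](1,\xi)$ which start in $\R\times M$ close to $(s,y(s))$ stay in $\R\times M$. We integrate along almost all of them and let $(t,x)\to(s,y(s))$. This gives
\[
u(s+\rho,y(s)+\rho\xi)-g(s)\geq\rho\big(\delta-L(y(s),\xi)\big)-C\rho^2 .
\]
Since $u$ is locally Lipschitz, the left side is $\rho g'(s)+o(\rho)$. So $g'\geq\delta-L(y,\dot y)$ a.e., and it remains to integrate.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEMspiral}]
In $O_{\rm ev}$ and $O_{\rm od}$, the function $w$ is linear and $K_\Om$ consists of its gradient. There the segment to the origin is suitable.

Let $x\in O_j$. Call $s\in S$ an \emph{index} of $x$ if $w(x)=p^j_s\cdot x$. Call a direction $\xi$ \emph{adapted} to $s$ if $p^j_s$ minimizes $p\cdot\xi$ over $K_j$. Along a segment in $O_j$ with such a direction, $s$ remains an index, and the running cost of $O_j$ is $-p^j_s\cdot\xi$. So the action $\A_0$ of the segment is at most the decrease of $w$. We join $x$ to the origin by such segments.

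\smallskip\noindent{\bf Case 1}: $s=1$.
For each even $i\in\{j,j+1,j+2\}$, the vector $p^j_1$ maximizes $p\cdot r_i$ over $K_j$. Indeed $c_i$ is increasing, and $q^j_n\cdot r_i\leq\frac{11}{16}s_n^2<1$ when $j=0,1$. Hence the direction which cancels the components of $x$ on the even generators is adapted. It leads to $O_{\rm od}$, and from there we go to the origin. The total length is $|x|$.

\smallskip\noindent{\bf Case 2}: $s\leq1/2$.
We use the directions
\[
\xi_0=-r_0+sr_1+2r_2,\qquad\xi_j=-r_j+r_{j+2}\ \ (j=1,2,3),\qquad\xi_4=-r_4+\tfrac14r_6,\qquad\xi_5=-r_5+\tfrac12r_7 .
\]
For $s'\in S$ we have $p^j_{s'}\cdot\xi_j=0$ if $1\leq j\leq4$, and $p^5_{s'}\cdot\xi_5=(2s'-1)^+$. Also $q^1_n\cdot\xi_1=s_n^2/16>0$. Thus $\xi_j$ is adapted for $j\geq1$. For $j=0$,
\[
p^0_{s'}\cdot\xi_0=(s'-s)^2-s^2,\qquad
q^0_n\cdot\xi_0=\frac{(s_n-s)^2+(s_{n+1}-s)^2}{2}-s^2-\frac{s_n^2}{16}\geq-s^2,
\]
because the first fraction is at least $(s_n-s_{n+1})^2/4=s_n^2/16$. So $\xi_0$ is adapted too.

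We follow $\xi_j$ until the component on $r_j$ vanishes. If $j\leq4$, we arrive in $O_{j+1}$ with index $s$. If $j=5$, we arrive in $O_0$ with index $2s$. We then repeat the construction.

\smallskip
A segment of Case 2 issued from $x$ has length at most $4|x|$ and ends at a point of norm at most $3|x|$. A complete turn through $O_0,\dots,O_5$ with index $s\leq1/2$ sends
\[
\alpha r_0+\beta r_1\quad\text{to}\quad\frac\alpha2\,r_0+\frac{\beta+s\alpha}2\,r_1 ,
\]
so it multiplies the norm by at most $3/4$. Either the index reaches $1$ and Case 1 ends the path, or the path makes infinitely many turns and converges to the origin. In both cases the total length is bounded by a geometric series, hence by $\Lambda|x|$ for an absolute constant $\Lambda$. Adding the actions of the segments gives $\A_0(\gamma)\leq w(x)$.
\end{proof}

\end{document}
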